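# A Two-Thirds Law for Training One-versus-All Linear Classifiers using Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many products with the data matrix and its transpose are needed to train $K$ one-versus-all (OVA) linear classifiers on $N$ samples to accuracy $\epsilon$. We assume L2 regularization, loss weight $C\ge1$, samples in the unit ball of unrestricted dimension, bounded optimal classifiers, and that $K/N$ and $\epsilon$ are below absolute constants. The worst-case answer is $\Theta(\min\{N,(CN)^{1/3}(K\log\frac1\epsilon)^{2/3}\})$ for the logistic and L2-hinge losses, and $\Theta(\min\{N,(CNK)^{2/3}\epsilon^{-1/3}\})$ for the L1-hinge loss. The lower bounds cover all adaptive randomized algorithms, even when each label has one positive sample and the all-negative classifier is given. We also show that passing initial points along a tree built from the labels, as OVA-Primal++ does, saves at most a constant factor over zero initialization in the worst case. For the two smooth losses, this last result requires $\epsilon$ to be below a small multiple of $K^{-2}$.

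**Keywords:** One-versus-All Classification, Lower Bounds

## 1 Introduction

In extreme classification, one data matrix is shared by a very large number of binary problems. OVA solves one problem per label. With the usual primal solvers, most of the work consists of multiplying vectors by this matrix and by its transpose.

Fang, Cheng, Hsieh and Friedlander [1] proposed to reduce this work through initialization. OVA-Primal starts each label from the classifier of a fake, all-negative label. OVA-Primal++ starts it from its parent's classifier in a minimum spanning tree of the labels. Their upper bound on the total number of iterations improves on that of naive OVA by a factor of order $K$ for sublinearly convergent solvers, and of order $\log N$ for linearly convergent ones. These are comparisons between upper bounds. They leave open how much can be saved, by initialization or by any other means.

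We answer this question up to constant factors when cost is the number of matrix-vector products. Under the assumptions of §3.1, and for each of the three losses named in [1], **$K$ labels cost $K^{2/3}$ times as much as one label**, until the cost reaches the $N$ products that reveal the whole matrix. Below that point, the best possible speedup over separate training is of order $K^{1/3}$. It is attained by sharing a low-rank part of the data. It is not attained by tree-structured initialization with any solver, within the range of $\epsilon$ shown in Table 1.

| | Logistic, L2-hinge | L1-hinge |
|---|---|---|
| Separate training from zero | $K(CN)^{1/3}\log^{2/3}\frac1\epsilon$ † | $K(CN)^{2/3}\epsilon^{-1/3}$ |
| Best label tree and best solver | $K(CN)^{1/3}\log^{2/3}\frac1\epsilon$ † | $K(CN)^{2/3}\epsilon^{-1/3}$ |
| Best algorithm | $K^{2/3}(CN)^{1/3}\log^{2/3}\frac1\epsilon$ | $K^{2/3}(CN)^{2/3}\epsilon^{-1/3}$ |

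Table 1: Worst-case number of products under §3.1, up to constants, when the last row is at most $N$. † The lower bound is proved for $\epsilon\le\epsilon_0/K^2$.

## 2 Related Work

Earlier work falls into three groups: initialization for OVA, bounds for a single problem, and the tools that we build on.

**2.1 Initialization-based approaches** DiSMEC [2] trains the labels independently. Fang et al. [1] introduced the fake label and the tree. Schultheis and Babbar [3] start from a vector that separates the class means, and observe that a small initial loss need not lead to fast training. We know of no earlier lower bound on the number of products that grows with the number of labels.

**2.2 Bounds for a single problem** For one least-squares problem whose Hessian has bounded trace, Liu et al. [4] obtain the exponent $1/3$, with upper and lower bounds that match up to logarithms. For one separating hyperplane of margin $\rho$, deterministic algorithms need $\widetilde\Theta(\rho^{-2/3})$ products; see [5] and the references there. These exponents for one problem are therefore not new. Our contribution is the dependence on $K$, together with bounds for the three classification losses that have no logarithmic gap.

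For one linear system of condition number $\kappa$, randomized algorithms need $\Omega(\kappa\log\frac1\epsilon)$ products [6, 7]. These bounds allow the dimension to be large, and the proof in [6] requires it to exceed $\kappa^6$. We cannot afford this, since $N$ samples have squared Frobenius norm at most $N$. Our hard matrix must have dimension proportional to the number of products.

**2.3 Tools** Braverman et al. [8] used the random block that survives adaptive queries to prove a lower bound proportional to the dimension for one regression problem. Zhang et al. [9] develop this approach for low-rank approximation. Simchowitz et al. [10] used a determinant to measure progress toward several eigenvectors. We borrow both the surviving block and the use of a determinant. Our algorithm adapts the classical idea of deflating once for many right-hand sides [11], using a randomized range finder [12], acceleration [13] and decreasing smoothing [14].

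## 3 Main Results

All proofs are in the supplementary materials.

**3.1 Problem Setup** Let $X\in\mathbb R^{N\times D}$ have rows $x_i$, and let $y_1,\dots,y_K\in\{-1,+1\}^N$ be the labels. The fake label is $y_0=-\mathbf 1$. Subproblem $k$ is to minimize

$$f(y_k,w)=\tfrac12\|w\|^2+C\sum_{i=1}^N l(y_{k,i}\,w^Tx_i).$$

Its minimizer is $w_k^*$, and $w$ is an *$\epsilon$-solution* if $f(y_k,w)\le f(y_k,w_k^*)+\epsilon$. The loss $l(t)$ is the logistic loss $\log(1+e^{-t})$, the L2-hinge loss $(1-t)_+^2$, or the L1-hinge loss $(1-t)_+$. We call the first two *smooth*.

An algorithm knows the labels and the parameters. It learns about $X$ only through *products* $v\mapsto Xv$ and $\alpha\mapsto X^T\alpha$, chosen adaptively and possibly at random. All other computation is free. A gradient or a Hessian-vector product costs $O(1)$ products, for any true or fake label. The model thus includes the truncated Newton solver used in [1].

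**Assumptions:**

- $\|x_i\|\le1$ for all $i$. The dimension $D$ is unrestricted, although our hard datasets have $D\le N$.
- $\|w_k^*\|\le B$ for all $k$, where $B\ge3$ is a fixed constant.
- $C\ge1$, $K\le c_0N$ and $\epsilon\le\epsilon_0$, where $c_0,\epsilon_0>0$ are sufficiently small absolute constants.

A dataset satisfying these assumptions is *admissible*. Define

$$T(K)=\min\{N,t(K)\},\qquad t(K)=\begin{cases}(CN)^{1/3}\big(K\log\frac1\epsilon\big)^{2/3}&\text{for the smooth losses,}\\[2pt](CNK)^{2/3}\epsilon^{-1/3}&\text{for the L1-hinge loss.}\end{cases}$$

**3.2 Key Observations** We begin with $K$ linear systems that share an $n\times n$ matrix $G$ of independent standard Gaussian entries. There is an absolute constant $b\ge1$ such that, for each $m\le n$, with probability at least $0.99$,

$$\text{the } m \text{ smallest singular values of } G \text{ are at most }\ \sigma:=bm/\sqrt n. \tag{3.1}$$

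This is due to Szarek [15]; see also [16, Theorem 1.6]. Put $c_1=10^{-6}b^{-2}$, and let $m$ be a multiple of 4 with

$$16K\le m\le c_1n. \tag{3.2}$$

Let $E$ consist of the first $K$ columns of $I_n$, and set

$$Z=\begin{pmatrix}\sigma I&G\\G^T&-\sigma I\end{pmatrix}^{-1}\begin{pmatrix}E\\0\end{pmatrix}\in\mathbb R^{2n\times K}.$$

We identify a query $G^T\alpha$ with the *left* vector $(\alpha,0)\in\mathbb R^{2n}$, and a query $Gz$ with the *right* vector $(0,z)$. The first lemma bounds how much of the volume spanned by the columns of $Z$ the queries can remove.

**LEMMA 3.1.** *Assume (3.2). Let an algorithm make at most $c_1n$ products with $G$ or $G^T$, and let $P_J$ project onto the orthogonal complement $J$ of its queries. With probability at least $0.98$,*
$$\det(Z^TP_JZ)\ge e^{-m/8}\det(Z^TZ).$$

The factor $e^{-m/8}$ is shared by all $K$ columns. To turn this into an optimization bound, write $w=(a,z)\in\mathbb R^K\times\mathbb R^n$, fix $\beta>0$, and define

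$$Hw=\sqrt m\,Ea-Gz,\qquad \|w\|_H^2=\|w\|^2+\frac{\|Hw\|^2}{\sigma^2},\qquad Q_k(w)=\tfrac12\|w\|_H^2-\beta a_k.$$

**LEMMA 3.2.** *There is an absolute constant $c_2\in(0,\frac12)$ with the following property. Assume (3.2), and let an algorithm output $\hat w_1,\dots,\hat w_K$ after at most $c_1n/2$ products with $G$ or $G^T$. With probability at least $0.9$, fewer than $K/2$ indices satisfy*
$$Q_k(\hat w_k)-\min Q_k<c_2\beta^2e^{-m/(4K)}.$$

The quadratic part of $Q_k$ can be imitated by samples that are negative for every label. The linear part is produced by flipping the label of one sample. This leads to our main result.

**THEOREM 3.1.** *Fix any of the three losses. Suppose that, on every admissible dataset, an algorithm returns $\epsilon$-solutions for at least half of the labels with probability at least $2/3$. Then it needs $\Omega(T(K))$ products in the worst case. This holds even if each label has exactly one positive sample and $w_0^*$ is given for free.*

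**REMARK 1.** On these datasets the minimum spanning tree has weight $K$, the least possible for $K+1$ distinct label vectors. The bounds in Theorems 3.1 and 3.2 of [1] then show no dependence on $N$. There is no contradiction, because those theorems treat the constants of the solver as fixed. Our result shows that, for a solver using $O(1)$ products per iteration, these constants must grow polynomially with $N$.

**3.3 OVA-Shared: A Matching Upper Bound** Since $\|X\|_F^2\le N$, removing a suitable subspace of dimension $O(r)$ leaves a matrix of norm $O(\sqrt{N/r})$. Algorithm 1 pays for this subspace once and uses it for every label.

> **Algorithm 1** OVA-Shared
> **Input:** products with $X$ and $X^T$, $\{y_k\}_{k\in[K]}$, $C$, $\epsilon$
> If $t(K)\ge N$, read the $N$ rows of $X$, solve all subproblems, and stop.
> Set $r=\lceil t(K)\rceil+1$ and multiply $X^T$ by $2r$ Gaussian vectors.
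> Let $P$ project onto the span of the results, and compute $XP$.
> **for** $k=1$ to $K$ **do** ◁ parallelizable
> &emsp;For $v\in\ker P$, let $h(v)=\min_{u\in\operatorname{range}P}f(y_k,u+v)$.
> &emsp;Minimize $h$ from $v=0$ by restarted accelerated gradient descent, with smoothing for the L1-hinge loss.
> &emsp;Return $v$ plus its minimizing $u$.
> **end**

**THEOREM 3.2.** *On every admissible dataset, OVA-Shared uses $O(T(K))$ products. With probability at least $0.9$, it returns $\epsilon$-solutions for all labels.*

**REMARK 2.** Theorems 3.1 and 3.2 concern products, not running time. Algorithm 1 is not charged for minimizing over $\operatorname{range}P$, and it stores $O(r(N+D))$ numbers. Conversely, a method that reads one sample at a time is charged a full product for each sample it reads.

**3.4 Limits of Tree-Structured Initialization** A *tree scheme* chooses, from the labels alone, a tree on $\{0,1,\dots,K\}$ rooted at $0$. It trains label $k$ by an arbitrary randomized algorithm. This run receives the labels, access to products, and the exact classifiers of the root and of the parent of $k$. It receives nothing else from the other runs. On every admissible dataset, each run must return an $\epsilon$-solution with probability at least $2/3$. OVA-Primal and OVA-Primal++, as analyzed in [1], are tree schemes for every choice of solver.

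**THEOREM 3.3.** *Consider the L1-hinge loss, or a smooth loss with $\epsilon\le\epsilon_0/K^2$. Every tree scheme uses $\Omega(K\,T(1))$ products in expectation on some admissible dataset with one positive sample per label.*

**REMARK 3.** Running Algorithm 1 separately for each label, from zero, costs $O(K\,T(1))$. In the range of Theorem 3.3, the tree therefore changes the worst case by at most a constant factor. Sharing the subspace improves it by $K\,T(1)/T(K)$, which equals $K^{1/3}$ when $t(K)\le N$. This is consistent with the constant-factor speedups measured in [1].

## 4 Conclusion

Under the assumptions of §3.1, we determined the number of matrix-vector products needed for OVA training with the three standard losses. It grows as $K^{2/3}$ until it reaches $N$, and attaining it requires no warm start. We leave open whether Theorem 3.3 holds for the smooth losses at constant accuracy, and whether it extends to trees that depend on the features or contain further fake labels.

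## Supplementary Materials

### Proof of Lemma 3.1

Fix the algorithm's random bits. By orthogonalizing and adding queries, which can only shrink $J$, we may assume that it makes $q=\lfloor c_1n\rfloor$ orthonormal queries $u_1,\dots,u_q$, each a left or a right vector. Let $J_j$ be the orthogonal complement of the first $j$ queries, and put $\Gamma_j=Z^TP_{J_j}Z$. Each $J_j$ is the sum of a left part and a right part.

We use the standard conditioning property of Gaussian matrices, which follows by induction from rotation invariance. Given the first $j$ answers, the block of $G$ between the two parts of $J_j$ is standard Gaussian, and the rest of $G$ is determined.

Define
$$\Omega=\operatorname{diag}\big(\sigma^2(\sigma^2I+GG^T)^{-1},\ \sigma^2(\sigma^2I+G^TG)^{-1}\big).$$

**Step 1: one query.** Condition on the first $j-1$ answers and write $u=u_j$. We identify left and right vectors with vectors in $\mathbb R^n$. Let $U$ be the part of $J_{j-1}$ on the side opposite to $u$, so that $U\subseteq J_j$.

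- If $u$ is a left vector, put $p=G^Tu$, $G'=(I-uu^T)G$ and $\Omega'=\sigma^2(\sigma^2I+G'^TG')^{-1}$.
- If $u$ is a right vector, put $p=Gu$, $G'=G(I-uu^T)$ and $\Omega'=\sigma^2(\sigma^2I+G'G'^T)^{-1}$.

In both cases $p$ is a known vector plus a standard Gaussian vector $g\in U$ that is independent of $G'$. Also $\Omega'\preceq I$, and $\Omega'$ dominates the block of $\Omega$ on the side of $U$.

Let $(\alpha,z)=Z\xi$ and $s=u^TZ\xi$. By the definition of $Z$, we have $\sigma\alpha+Gz=E\xi$ and $G^T\alpha=\sigma z$. Eliminating the part of $\alpha$, respectively $z$, that is orthogonal to $u$ gives

$$\begin{aligned}(\sigma^2I+G'^TG')\,z&=G'^TE\xi+\sigma s\,p&&\text{if $u$ is left,}\\(\sigma^2I+G'G'^T)\,\alpha&=\sigma E\xi-\sigma s\,p&&\text{if $u$ is right.}\end{aligned}$$

Thus the half of $Z\xi$ opposite to $u$ equals $W\xi\pm(s/\sigma)\Omega'p$, where the $n\times K$ matrix $W$ does not depend on $g$. Let $\Pi$ project onto $U\cap(\operatorname{range}W)^\perp$, and define

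$$\lambda_j=\sigma^2/\|\Pi\Omega'p\|^2\in(0,\infty].$$

Applying $\Pi$ shows that $\|P_{J_j}Z\xi\|^2\ge(u^TZ\xi)^2/\lambda_j$ for every $\xi$. If $\lambda_j$ is finite, then $\Gamma_{j-1}-\Gamma_j=Z^Tuu^TZ$ has rank at most one and is dominated by $\lambda_j\Gamma_j$. Hence

$$\det\Gamma_{j-1}\le(1+\lambda_j)\det\Gamma_j. \tag{S.1}$$

The Sherman–Morrison formula and $\Omega'^2\preceq\Omega'$ give a second bound by the same quantity:

$$u^T\Omega u=\frac{\sigma^2}{\sigma^2+p^T\Omega'p}\le\lambda_j. \tag{S.2}$$

**Step 2: the size of $\lambda_j$.** Let $\mathcal E_j$ be the event that $\Pi\Omega'\Pi$ has at least $m/4$ eigenvalues that are at least $1/4$. This event is determined by the previous answers and $G'$. Condition on these, suppose that $\mathcal E_j$ holds, and let $F\subseteq U$ be spanned by $m/4$ of the corresponding eigenvectors.

The operator $P_F\Omega'P_F$ is at least $1/4$ on $F$. Therefore
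$$\|\Pi\Omega'p\|\ge\|P_F\Omega'p\|\ge\tfrac14\|P_Fg+d\|$$
for a vector $d\in F$ that is independent of $P_Fg$. A noncentral chi-square variable stochastically dominates the central one, and $\mathbb E[1/\chi^2_\nu]=1/(\nu-2)$. Since $m\ge16$,

$$\mathbb E[\lambda_j\mathbf 1_{\mathcal E_j}]\le\frac{16\sigma^2}{m/4-2}\le\frac{128\,b^2m}{n}.$$

Sum over $j\le c_1n$ and apply Markov's inequality. With probability at least $0.99$,

$$\sum_{j\le q}\lambda_j\mathbf 1_{\mathcal E_j}\le m/8. \tag{S.3}$$

**Step 3: all the events hold.** Assume (3.1) and (S.3), and suppose that $\mathcal E_1,\dots,\mathcal E_{j-1}$ hold. On the side opposite to $u_j$, let $V$ be spanned by the singular vectors of the $m$ smallest singular values of $G$. By (3.1), $P_V\preceq2\Omega$. By (S.2) and (S.3),

$$\operatorname{tr}\big(P_V(I-P_{J_{j-1}})\big)=\sum_{i<j}u_i^TP_Vu_i\le2\sum_{i<j}\lambda_i\le m/4.$$

So $P_VP_UP_V$ has at least $m/2$ eigenvalues that are at least $1/2$, and the same is true of $P_UP_VP_U$. Since $\Omega'\succeq P_V/2$, the matrix $P_U\Omega'P_U$ has at least $m/2$ eigenvalues that are at least $1/4$. The range of $\Pi$ has codimension at most $K\le m/4$ in $U$, so interlacing gives $\mathcal E_j$.

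By induction every $\mathcal E_j$ holds, and $\sum_j\lambda_j\le m/8$. Multiplying the inequalities (S.1) proves the lemma. ∎

### Proof of Lemma 3.2

Let $\bar w_k$ minimize $Q_k$. Then

$$Q_k(w)-\min Q_k=\tfrac12\|w-\bar w_k\|_H^2,\qquad\|\bar w_k\|_H\le\beta. \tag{S.4}$$

The second statement holds because $\|\bar w_k\|_H^2$ equals $\beta$ times a coordinate of $\bar w_k$.

Define the linear map $\psi(w)=(Hw/\sigma,z)$, so that $\|w\|_H^2=\|a\|^2+\|\psi(w)\|^2$. For fixed $a$, the optimality condition in $z$ says that $\psi(w)=\sqrt m\,Za$. Put $\Phi=Z^TZ=E^T(\sigma^2I+GG^T)^{-1}E$. Minimizing over $a$ shows that the vectors $\psi(\bar w_k)$ are the columns of

$$\beta\sqrt m\,Z(I+m\Phi)^{-1}. \tag{S.5}$$

**A lower bound on $\det(m\Phi)$.** Under (3.1), $\Phi\succeq E^TP_VE/(2\sigma^2)$, where $V$ is spanned by the last $m$ left singular vectors. This subspace is uniformly distributed. Hence $\det(E^TP_VE)$ has the law of $\det(Y_1^TY_1)/\det(Y^TY)$, where $Y$ is an $n\times K$ Gaussian matrix and $Y_1$ consists of its first $m$ rows.

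Each of these two determinants is a product of independent chi-square variables. This gives
$$\mathbb E\det(Y^TY)\le n^K,\qquad\mathbb E\det(Y_1^TY_1)^{-1}=\prod_{i=1}^K\frac1{m-i-1}\le(2/m)^K.$$
By (3.1) and two applications of Markov's inequality, with probability at least $0.97$,

$$\det(m\Phi)\ge10^{-4}\Big(\frac{m^2}{4n\sigma^2}\Big)^K=10^{-4}(4b^2)^{-K}.$$

**An upper bound on $\det(I+m\Phi)$.** Let $G_1$ consist of the first $n-m$ rows of $G$. Interlacing and the mean of the inverse Wishart distribution give

$$\mathbb E\operatorname{tr}(\sigma^2I+GG^T)^{-1}\le\frac m{\sigma^2}+\mathbb E\operatorname{tr}(G_1G_1^T)^{-1}=\frac m{\sigma^2}+\frac{n-m}{m-1}.$$

By rotation invariance, $\mathbb E\operatorname{tr}(m\Phi)$ is $mK/n$ times the left side, so it is at most $3K$. By Markov's inequality and the AM–GM inequality, $\det(I+m\Phi)\le301^K$ with probability at least $0.99$.

**The outputs.** For each output $\hat w_k=(\hat a_k,\hat z_k)$, append the right query $\hat z_k$ and then the left query $H\hat w_k$. By (3.2), the total number of queries is still at most $c_1n$. Now $P_J\psi(\hat w_k)=0$, so (S.4) gives

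$$d_k:=\|P_J\psi(\bar w_k)\|^2\le\min\big\{\beta^2,\ 2(Q_k(\hat w_k)-\min Q_k)\big\}.$$

Combine Hadamard's inequality, (S.5), Lemma 3.1 and the two determinant bounds. With probability at least $0.9$,

$$\prod_{k=1}^K\frac{d_k}{\beta^2}\ge\frac{e^{-m/8}\det(m\Phi)}{\det(I+m\Phi)^2}\ge c^Ke^{-m/8},\qquad c=\frac{10^{-4}}{4b^2\cdot301^2}.$$

Set $c_2=c^2/2$. If at least $K/2$ indices satisfied the inequality in the lemma, the product would be less than $(c^2e^{-m/(4K)})^{K/2}=c^Ke^{-m/8}$. This is a contradiction. ∎

### Proof of Theorem 3.1

We use the following observation.

**Transfer.** *Let $F$ be convex. Suppose that, up to an additive constant, $|F-Q_k|\le\eta$ on $\{\|w\|_H\le2\beta\}$, and that $\epsilon+2\eta<\beta^2/2$. Then every $\epsilon$-minimizer $w$ of $F$ satisfies $\|w\|_H\le2\beta$ and $Q_k(w)-\min Q_k\le\epsilon+2\eta$.*

Indeed, $F\le F(\bar w_k)+\epsilon$ on the segment from $\bar w_k$ to $w$. If that segment contained a point at $H$-distance $\beta$ from $\bar w_k$, then (S.4) would give $\beta^2/2\le\epsilon+2\eta$. So $\|w-\bar w_k\|_H<\beta$, and both claims follow.

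For each loss we construct a dataset from $G$ with four properties:

1. Condition (3.2) holds and $n=\Omega(T(K))$.
2. A product with $X$ or $X^T$ needs one product with $G$ or $G^T$. The labels and $w_0^*$ do not depend on $G$.
3. The dataset is admissible whenever $\|G\|\le3\sqrt n$.
4. An $\epsilon$-solution of subproblem $k$ yields a point that satisfies the inequality of Lemma 3.2.

The event in property 3 has probability at least $1-e^{-n/2}\ge0.99$, and it implies $\|H\|\le4\sqrt n$. A correct algorithm with at most $c_1n/2$ products would therefore satisfy the inequality of Lemma 3.2 for half of the indices with probability at least $0.99\cdot\frac23$. That lemma bounds this probability by $0.1$. So the four properties prove the theorem.

**Smooth losses.** Put $c_3=(c_1/14)^3$. Let $m$ be the largest multiple of 4 not exceeding $\min\{K\log\frac1\epsilon,\ c_3N\}$, and set

$$n=\Big\lfloor\tfrac17\min\{N,(CNm^2)^{1/3}\}\Big\rfloor,\qquad M=\Big\lfloor\frac N{4n}\Big\rfloor,\qquad\beta=\epsilon^{1/4}.$$

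For small $c_0$ and $\epsilon_0$ we have $m\ge16K$. Since $m\le c_3N$, the minimum in the definition of $n$ is at least $14m/c_1$. This proves (3.2). Either $m=\Omega(K\log\frac1\epsilon)$ or $m=\Omega(N)$, and in both cases $n=\Omega(T(K))$.

Let $l_1=-l'(0)$ and $l_2=l''(0)$. The pair $(l_1,l_2)$ is $(\frac12,\frac14)$ for the logistic loss and $(2,2)$ for the L2-hinge loss. For $|t|\le1$, both losses satisfy

$$|l(t)-l(0)+l_1t|\le t^2,\qquad|l(t)+l(-t)-2l(0)-l_2t^2|\le t^4. \tag{S.6}$$

Put $\rho^2=1/(2CMl_2\sigma^2)$ and $\beta'=\beta/(2Cl_1)\le\beta/C$. The samples are:

- for each row $H_i$ of $H$, $M$ copies of each of $\pm\rho H_i$, negative for all labels;
- for each $k$, a *label pair* $\pm\beta'(e_k,0)$, whose first member is the only positive sample of label $k$;
- zero vectors, to reach $N$ samples.

The function $f(y_0,\cdot)$ is even, so $w_0^*=0$ and property 2 holds. If $\|H\|\le4\sqrt n$, then $M\ge N/(8n)$ gives
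$$\|\rho H_i\|^2\le16n\rho^2\le\frac{256\,n^3}{CNm^2}\le1.$$

Now let $\|w\|_H\le2\beta$ and $t_i=\rho H_iw$. Then $CMl_2\sum_it_i^2=\|Hw\|^2/(2\sigma^2)$, so $CM\sum_it_i^2\le8\beta^2\le1$. By (S.6), the first group of samples contributes a constant plus $\|Hw\|^2/(2\sigma^2)$ to $f(y_k,w)$, with error at most $CM\sum_it_i^4\le64\beta^4$.

Label pair $k$ contributes $2C\,l(\beta'a_k)$. Each pair $j\ne k$ contributes $C\,l(\beta'a_j)+C\,l(-\beta'a_j)$. Their sum is a constant minus $\beta a_k$, with error at most $2C\beta'^2\|a\|^2\le8\beta^4$.

We may therefore take $F=f(y_k,\cdot)$ and $\eta=72\epsilon$ in the transfer observation. For small $\epsilon_0$,

$$\epsilon+2\eta=145\epsilon<c_2\epsilon^{3/4}\le c_2\beta^2e^{-m/(4K)}.$$

This proves property 4. It also gives $\|w_k^*\|\le2\beta\le B$, which completes property 3.

**L1-hinge loss.** Fix an absolute constant $\delta>0$ with $11\delta<c_2e^{-4}$. We use the almost isometric embedding of $\ell_2$ into $\ell_1$ [17]. There is a constant $\kappa$ such that, for all large $n$, there are $n'\le\kappa n$ vectors $\gamma_i\in\mathbb R^{n+1}$ with $\|\gamma_i\|\le3\sqrt n$ and

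$$(1-\delta^2)\|x\|\le\frac1{n'}\sum_i|\gamma_i^Tx|\le(1+\delta^2)\|x\|\quad\text{for all }x. \tag{S.7}$$

Independent $\mathcal N(0,\frac\pi2I)$ vectors have both properties with high probability. Fix such a family, independently of $G$, and write $\gamma_i=(\gamma_i',\gamma_i'')\in\mathbb R^n\times\mathbb R$. After doubling $\kappa$, we may assume that the family is closed under changing the sign of $\gamma_i''$.

Choose a constant $c_4>0$ with $c_4\kappa\le1/32$ and $48c_4^{3/2}/\delta\le1/2$. Set

$$m=16K,\quad n=\lfloor c_4T(K)\rfloor,\quad M=\Big\lfloor\frac N{32n'}\Big\rfloor,\quad\beta=\sqrt{\frac\epsilon\delta},\quad\theta=\frac{\beta\sigma}{\sqrt\delta},\quad\rho=\frac\theta{\sigma^2CMn'}.$$

We have $T(K)\ge K(N/K)^{2/3}$. For small $c_0$, it follows that $n$ is large and property 1 holds. We also take $\epsilon_0\le\delta^2$, so that $\beta\le1$ and $\theta\le\sigma\le\sqrt n$.

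Add one coordinate, and write classifiers as $(w,v)$. Put $N_1=2Mn'$ and $M_0=2N_1+4$. The samples are:

- for each $i$, $M$ copies of each of $\big(\pm\rho H^T\gamma_i',\ (1\mp\rho\gamma_i''\theta)/2\big)$;
- $M_0$ copies of $(0,-\frac12)$ and $2M_0$ copies of $(0,\frac12)$;
- label pairs as before, with $\beta'=\beta/(2C)$ and last coordinate zero;
- zero vectors, to reach $N$ samples.

Only the label pairs contain positive samples. The first three groups have $7N_1+12+2K\le N$ members. Since $Mn'\ge N/64$, we have $\rho\le4\sqrt{\epsilon n}/(\delta KCN)$. If $\|H\|\le4\sqrt n$, then

$$\|\rho H^T\gamma_i'\|\le12\rho n\le48c_4^{3/2}/\delta\le\tfrac12,\qquad|\rho\gamma_i''\theta|\le3\rho n\le\tfrac18.$$

So all samples lie in the unit ball.

Replacing $v$ by $-2$ never increases an objective. The contribution of the second group falls by at least $CM_0|v+2|/2=C(N_1+2)|v+2|$. That of the first group rises by at most $CN_1|v+2|$, and the regularizer rises by at most $2|v+2|$. Thus an $\epsilon$-solution $(w,v)$ gives an $\epsilon$-minimizer $w$ of $F(w)=f(y_k,(w,-2))$.

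At $v=-2$, the first group contributes

$$CM\rho\sum_i|\gamma_i^T(Hw,\theta)|=\frac\theta{\sigma^2}\cdot\frac1{n'}\sum_i|\gamma_i^T(Hw,\theta)|. \tag{S.8}$$

This is even in $w$. Hence $w_0^*=(0,-2)$, and property 2 holds.

Let $\|w\|_H\le2\beta$ and $s=\|Hw\|\le2\beta\sigma$. Then

$$0\le\frac{\theta^2}{\sigma^2}+\frac{s^2}{2\sigma^2}-\frac\theta{\sigma^2}\sqrt{\theta^2+s^2}\le\frac{s^4}{8\sigma^2\theta^2}\le2\delta\beta^2.$$

By (S.7), the expression (S.8) differs from $\frac\theta{\sigma^2}\sqrt{\theta^2+s^2}$ by at most $\delta^2(\beta^2/\delta+2\beta^2)\le3\delta\beta^2$. The label pairs have scores in $[-1,1]$, so they contribute exactly a constant minus $\beta a_k$.

The transfer observation applies with $\eta=5\delta\beta^2$, and $\epsilon+2\eta=11\delta\beta^2<c_2\beta^2e^{-m/(4K)}$. This proves property 4. It also gives $\|w_k^*\|^2\le4+4\beta^2\le B^2$, which completes property 3. ∎

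### Proof of Theorem 3.2

The rows of $X$ are the products $X^Te_i$, so the case $t(K)\ge N$ is immediate. Assume $t(K)<N$.

**The shared subspace.** Computing $P$ and $XP$ takes at most $4r$ products. Let $s_j$ be the singular values of $X$. Theorem 10.6 of [12], with target rank and oversampling both equal to $r\ge2$, gives

$$\mathbb E\|X(I-P)\|\le\Big(1+\sqrt{\tfrac r{r-1}}\Big)s_{r+1}+\frac{e\sqrt{2r}}r\Big(\sum_{j>r}s_j^2\Big)^{1/2}\le7\sqrt{N/r}.$$

If $2r>\min\{N,D\}$, then $X(I-P)=0$ almost surely and the same bound holds. With probability at least $0.9$, therefore, $\|X(I-P)\|\le L:=70\sqrt{N/r}$. Assume this from now on.

**One label.** For $\tau\in\mathbb R^N$, define

$$\phi(\tau)=\min_{u\in\operatorname{range}P}\Big\{\tfrac12\|u\|^2+C\sum_il\big(y_{k,i}(Xu+\tau)_i\big)\Big\}.$$

This function is convex, and it is known without further products because $XP$ is known. It is an infimal convolution, so it inherits a $2C$-Lipschitz gradient from the smooth losses, and the Lipschitz constant $C\sqrt N$ from the L1-hinge loss.

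On $\ker P$ we have $h(v)=\frac12\|v\|^2+\phi(Xv)$. This function is 1-strongly convex, with minimizer $(I-P)w_k^*$ and minimum $f(y_k,w_k^*)$. A gradient costs two products, and recovering $u$ from $v$ costs one.

We use the following guarantee [13]. For a convex function with $S$-Lipschitz gradient, $j$ accelerated steps started at distance $R$ from a minimizer leave an objective gap of at most $2SR^2/j^2$.

**Smooth losses.** Here $S=1+2CL^2=O(CN/r)$. A stage of $\lceil4\sqrt S\rceil$ steps leaves a gap of at most $R^2/8$, and hence a distance of at most $R/2$. The initial distance is at most $B$, so $O(\log\frac1\epsilon)$ stages suffice. The total number of products is

$$O\Big(r+K\log\tfrac1\epsilon\cdot\sqrt{CN/r}\Big)=O(t(K)).$$

**L1-hinge loss.** The function $\phi(Xv)$ is $CL\sqrt N$-Lipschitz on $\ker P$. So the gap at $v=0$ is at most $\Delta_0=C^2NL^2/2$.

Suppose that stage $j$ starts with gap at most $\Delta_j=2^{-j}\Delta_0$. Replace $\phi$ by its Moreau envelope with parameter $\Delta_j/(2C^2N)$. The resulting function $h_j$ is 1-strongly convex, satisfies $h-\Delta_j/4\le h_j\le h$, and has gradient Lipschitz constant $S_j=1+2^{j+2}$.

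The initial gap for $h_j$ is at most $5\Delta_j/4$, so $R^2\le5\Delta_j/2$. After $\lceil\sqrt{20S_j}\rceil$ steps, the gap for $h_j$ is at most $\Delta_j/4$, and the gap for $h$ is at most $\Delta_{j+1}$. We stop when $\Delta_j\le\epsilon$. The stage lengths grow geometrically and sum to $O(\sqrt{\Delta_0/\epsilon})$. Since $K\le t(K)$, the total number of products is

$$O\Big(r+K+\frac{KCN}{\sqrt{r\epsilon}}\Big)=O(t(K)).\qquad∎$$

### Proof of Theorem 3.3

Take the construction in the proof of Theorem 3.1 for one label, so that $a$ is a scalar and $n=\Omega(T(1))$. Replace its label pair by $K$ pairs, one for each label. Pair $k$ is the original pair multiplied by an independent uniform bit $\zeta_k\in\{0,1\}$. There is room for these samples because $K\le c_0N$. Put $\zeta_0=0$.

For the L1-hinge loss, the extra pairs contribute a constant on $\{\|w\|_H\le2\beta\}$, so the previous estimates are unchanged.

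For the smooth losses, set $\beta=(\epsilon/K)^{1/4}$. The error from the label pairs is now at most $8K\beta^4$, so $\eta\le72\epsilon$ still holds. Since $\epsilon\le\epsilon_0/K^2$,

$$145\epsilon<c_2\epsilon^{3/4}K^{-1/2}\le c_2\beta^2e^{-m/4}.$$

Thus, for every loss, a label with $\zeta_k=1$ satisfies property 4 for the single quadratic $Q_1$. A label with $\zeta_k=0$ has the same objective as $y_0$, so its classifier does not depend on $G$. The dataset is admissible whenever $\|G\|\le3\sqrt n$.

The labels, and hence the tree, do not depend on $\zeta$ or $G$. Fix $k$ and let $p$ be its parent. With probability at least $1/4$, we have $\zeta_k=1$ and $\zeta_p=0$. Condition on any such $\zeta$. Run $k$ then learns about $G$ only through its own products.

By Lemma 3.2, run $k$ returns an $\epsilon$-solution within $c_1n/2$ products with probability at most $0.1$. On the other hand, with probability at least $0.99\cdot\frac23$, the dataset is admissible and the run succeeds. So with probability at least $1/2$, the dataset is admissible and run $k$ uses more than $c_1n/2$ products.

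Summing over $k$, the expected number of products spent on admissible datasets is at least $c_1Kn/16$. Some admissible dataset therefore has expected cost $\Omega(K\,T(1))$. ∎
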